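# The optimal tail of the budget in active clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active clustering with bandit feedback. There are $n$ arms with $d$-dimensional isotropic Gaussian feedback of known variance. They form $K\le n/2$ clusters, each of size at least $m$, whose centers are at least $\Delta$ apart. The learner knows $K$, $m$ and $\Delta$, and must recover the partition with probability $1-\delta$. For all $\delta\le\eta\le1/8$, we determine the minimax $(1-\eta)$-quantile of the number of samples up to universal constants. One algorithm attains all these quantiles at once, and it also attains the optimal deterministic budget. The cost of small clusters has four regimes, and the optimal deterministic budget can exceed the optimal expected budget by a power of $n$. At high confidence, the algorithm improves on earlier bounds by searching for sets of arms with a common mean. This search is exhaustive and is used only when $\delta<1/n$. The lower bound holds for all adaptive algorithms.

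**Keywords**
active clustering, pure exploration, fixed budget, minimax lower bound, Gaussian model, transportation inequality

## 1 Introduction

### 1.1 What does a small cluster cost?

In active clustering, a learner samples items one after another in order to group those with the same mean. The ACB algorithm of Thuot [Thu] finds one representative per cluster, estimates the centers, and then classifies the items. With noise variance $\sigma^2$, the last two steps cost about

$$T_0=n+\frac{\sigma^2}{\Delta^2}\left(n\log\frac n\delta+\sqrt{dKn\log\frac n\delta}\right).$$

The first step adds a term that grows with $n/m$, and the report asks whether this term can be removed. For $K=2$, its Theorem 5 brings the term down to

$$\frac{\sigma^2}{\Delta^2}\,\frac nm\sqrt d\,\log\frac K\delta \tag{1}$$

with probability $1-\delta$, up to a squared iterated logarithm. The same term appears in the worst-case budget of the later algorithm of [TCGV24].

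The bound (1) looks unavoidable. One must inspect about $(n/m)\log(K/\delta)$ arms to meet every cluster, and testing one arm costs $\sqrt d\,\sigma^2/\Delta^2$. However, the inspected arms then contain many members of each small cluster, and these members share a mean. They may be visible together before any one of them is visible alone.

**The answer.** Define

$$\psi(\ell)=\ell+(\ell\wedge m)(\ell\wedge\log n),\qquad T_1(\eta)=\frac{\sigma^2}{\Delta^2}\,\frac nm\sqrt{d\,\psi\Big(\log\frac K\eta\Big)} .$$

In the Gaussian model of Section 2.1, and for $\delta\le\eta\le1/8$, the smallest budget that a $\delta$-PAC algorithm can respect with probability $1-\eta$ is of order $T_0+T_1(\eta)$. The smallest deterministic budget is of order $T_0+T_1(\delta)$. The term in $n/m$ therefore cannot be removed in general. On the other hand, the factor $\log(K/\delta)$ in (1) can always be replaced by $\sqrt{\log(K/\delta)\log n}$.

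### 1.2 Organization

Section 2 gives the setting and the related work. Section 3 proves the lower bound. Section 4 presents the algorithm and comments on the rates. The Appendix collects standard inequalities and treats the known term $T_0$.

## 2 The budget of active clustering

### 2.1 Setting and notation

**Definition 1 (Environments).** Fix integers $n$, $d\ge1$, $2\le K\le n/2$ and $1\le m\le n/K$, and reals $\Delta,\sigma>0$. An environment of the class $\mathcal E$ consists of a partition of $[n]$ into $K$ clusters of size at least $m$, and of centers $\mu(1),\dots,\mu(K)\in\mathbb R^d$ at mutual distance at least $\Delta$. Pulling an arm of cluster $i$ returns a fresh sample from $\mathcal N(\mu(i),\sigma^2I_d)$.

The learner knows the parameters of $\mathcal E$. It chooses each arm from past observations and independent randomness. It stops after $T$ pulls and returns a partition. We call $T$ the budget.

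**Definition 2 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, in every environment of $\mathcal E$, it stops almost surely and returns the true partition with probability at least $1-\delta$.

Throughout, $0<\delta\le1/8$ and $L=\log(n/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. In the algorithm and the proofs we rescale so that $\sigma=1$.

### 2.2 Related work

Yang, Zhong and Tan [YZT22] introduced the problem and characterized the expected budget as $\delta\to0$. The closest work is that of Thuot, Carpentier, Giraud and Verzelen [TCGV24]. They prove that an expected budget of order $T_0$ is necessary, and they attain it unless the partition is very unbalanced. Their lower bound does not depend on $m$.

The search for one of many good arms is studied in dimension one in [dHCMC21]. Quantiles of the budget are bounded from below in [GTV25], for two clusters, in a model where a pull reveals a single coordinate.

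Several tools are borrowed. The sequential test of one arm and the final classification come from [Thu] and [TCGV24]. Exhaustive search over subsets, and second moments expressed through overlaps, are standard in sparse detection; see [BR13]. Talagrand combined a second moment, convexity and Gaussian concentration to control the lower tail of a partition function [Tal03, Section 2.2]. Lemma 1 adapts that idea. It pays for a data-dependent choice by its entropy, as in [RZ16].

## 3 A lower bound for every algorithm

### 3.1 Main result

**Theorem 1.** *Let $\delta\le\eta\le1/8$. If a $\delta$-PAC algorithm satisfies $\mathbb P(T>T^*)\le\eta$ in every environment of $\mathcal E$, then*

$$T^*\gtrsim T_0+T_1(\eta).$$

The second term comes from the search for representatives.

**Proposition 1.** *Let $0<\eta\le1/8$, $\ell=\log(K/\eta)$ and $\psi'=\ell+(\ell\wedge m)(\ell\wedge\log(n/m))$. Assume $n\ge200Km$ and $d\ge100\psi'$. Consider an algorithm that always makes at most $T^*$ pulls and returns $K$ arms. If, in every environment of $\mathcal E$, it returns one arm per cluster with probability at least $1-2\eta$, then*

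$$T^*\gtrsim\frac{\sigma^2}{\Delta^2}\frac nm\sqrt{d\psi'} .$$

### 3.2 Proof of Proposition 1 and Theorem 1

**First step: a problem without interaction**

Under $P_0$, let $g=(g_1,\dots,g_N)$ be independent standard Gaussian vectors of $\mathbb R^d$. For $S\subset[N]$, obtain $P_S$ by adding $\sqrt u\,\xi$ to every $g_a$ with $a\in S$, where $\xi$ is one further independent standard Gaussian vector. Let $\omega$ be an auxiliary variable, independent of $g$, with the same law under all these measures.

**Lemma 1.** *Let $k\ge1$, $0\le u\le1/(4k)$ and $\lambda=u\sqrt d$, and assume $N\ge4k\,e^{3(k-1)\lambda^2}$. Let $H=H(g,\omega)\subset[N]$ satisfy $|H|\le N/2$. Let $F$ be an event depending on $(g,\omega)$ with $P_0(F)\ge1/2$. Then*

$$\binom Nk^{-1}\sum_{|S|=k}P_S(F,\ H\cap S=\emptyset)\ \ge\ e^{-80k(1+\lambda^2)} .$$

The Kullback–Leibler divergence between $P_0$ and $P_S$ is of order $k^2\lambda^2$. The lemma saves a factor $k$ on this quantity. Its proof is in Section 3.3.

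**Second step: reduction of the bandit problem**

Set $\gamma=128\Delta^2T^*m/(n\sqrt d)$. We must prove $\gamma^2\gtrsim\psi'$, so we may assume $\gamma^2\le\psi'\le d/100$. Fix an integer $1\le k\le m$ such that

$$k=1\qquad\text{or}\qquad\gamma^2/k\le\tfrac16\log(n/m). \tag{2}$$

Split the arms into $N_0=\lfloor n/\lceil m/k\rceil\rfloor$ blocks of size at least $m/k$. Then $N_0\ge nk/(4m)\ge50Kk$. All arms of a block will have the same mean, so each block acts as a single arm.

For $0\le r\le K$, define a prior $\Pi_r$ as follows. Choose uniformly $r$ disjoint sets $S_1,\dots,S_r$ of $k$ blocks each. Give them independent centers with law $\mathcal N(0,4\Delta^2I_d/d)$, and give mean zero to all other blocks. By (A2), a draw from $\Pi_{K-1}$ lies outside $\mathcal E$ with probability at most $K^2e^{-d/8}\le\eta$.

Let $t=\lfloor8T^*/N_0\rfloor$. Let $H$ be the set of blocks that are pulled more than $t$ times or contain a returned arm. Then $|H|\le N_0/8+K$, and the guarantee of the algorithm gives

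$$\mathbb P_{\Pi_{K-1}}(H\text{ meets each of }S_1,\dots,S_{K-1})\ge1-3\eta\ge5/8. \tag{3}$$

We now compare $\Pi_{r-1}$ with $\Pi_r$, for $1\le r\le K$. Number from $1$ to $N$, in increasing order, the $N=N_0-(r-1)k$ blocks outside $S_1,\dots,S_{r-1}$. We have $N\ge nk/(5m)$ and $|H|\le N/2$. Let $g_a$ be the sum of the first $t$ samples of block $a$, divided by $\sqrt t$. If $t=0$, let $g_a$ be an unused standard Gaussian vector. The variable $\omega$ collects:

- the sets $S_1,\dots,S_{r-1}$, their centers and their samples;
- for each other block, the differences between its first $t$ samples and their average;
- the centered noise of all later samples, and the randomness of the algorithm.

Under $\Pi_{r-1}$, the vector $g$ has law $P_0$. Under $\Pi_r$ and given $S_r$, viewed as a subset of $[N]$, it has law $P_{S_r}$ with $u=4\Delta^2t/d$. In both cases $\omega$ is independent of $g$ and has the same law.

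From $(g,\omega)$, simulate the algorithm, giving mean zero to every sample after the $t$-th in each of the $N$ blocks. Under $\Pi_{r-1}$ this is the true run. Under $\Pi_r$ it is the true run whenever the simulated $H$ misses $S_r$, because no altered sample is then read.

We have $\lambda\le\gamma/k$, so $ku\le\gamma/\sqrt d\le1/4$. By (2) and $n/m\ge400$,

$$4k\,e^{3(k-1)\lambda^2}\le4k\sqrt{n/m}\le nk/(5m)\le N.$$

Lemma 1 therefore applies to the simulated run. Write $p=e^{-80(k+\gamma^2/k)}$. We use the lemma twice.

- Take $r=K-1$ and let $F$ be the sure event. With (3), this gives $p\le3\eta$.
- Take $r=K$ and let $F$ be the event in (3). Under $\Pi_K$, with probability at least $p$, the set $S_K$ is the only $S_i$ missed by $H$. The sets $S_i$ are exchangeable and the $K$ events of this form are disjoint. Hence $p\le1/K$.

Since $e^\ell\ge16$, we get $p^2\le3e^{-\ell}\le e^{-\ell/2}$. Every $k\le m$ satisfying (2) thus satisfies

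$$k+\gamma^2/k\ge\ell/320. \tag{4}$$

**Third step: choice of $k$**

Suppose $\ell\ge640$. With $k=1$, inequality (4) gives $\gamma^2\ge\ell/640$. Next take $k=m\wedge\lfloor\ell/640\rfloor$. Either (2) fails, so that $\gamma^2/k>\frac16\log(n/m)$, or (4) gives $\gamma^2/k\ge\ell/640$. Together, these bounds give $\gamma^2\gtrsim\psi'$.

Suppose $\ell<640$, so that $\psi'\lesssim1$. Take $k=1$ and $r=K-1$. Under $P_0$, the set $H$ misses a uniform singleton $S$ with probability at least $1/2$. Moreover $\mathrm{KL}(P_S\|P_0)=\frac d2(u-\log(1+u))\le\lambda^2/4$. Pinsker's inequality and (3) give $1/2-\lambda/\sqrt8\le3/8$. Hence $\gamma\ge\lambda\ge1/3$. This proves Proposition 1.

**Fourth step: proof of Theorem 1**

Appendix A.2 gives $T^*\gtrsim T_0$, so we may assume $T_1(\eta)\ge20T_0$. With $\ell=\log(K/\eta)\le L$ and $\psi=\psi(\ell)$, this implies

$$d\psi\ge400m^2L^2\qquad\text{and}\qquad n\psi\ge400m^2KL.$$

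Since $\psi\le2mL$, we obtain $d\ge100\psi$ and $n\ge200Km$. Since $\psi\le2L\log n$, we also obtain $m^2\le n\log n\le n^{3/2}$. Hence $\log(n/m)\ge\frac14\log n$ and $\psi/4\le\psi'\le\psi$.

Interrupt the algorithm after $\lfloor T^*\rfloor$ pulls. Return one arm from each group of its output, or arbitrary arms if it has not stopped. This fails with probability at most $\eta+\delta\le2\eta$. Proposition 1 gives $T^*\gtrsim T_1(\eta)$. ■

### 3.3 Proof of Lemma 1

Write $g_S=\sum_{a\in S}g_a$ and $\beta=u/(1+ku)$. Under $P_S$, each of the $d$ coordinates has covariance $\Sigma=\mathrm{Id}+u\mathbf 1\mathbf 1^T$ on $S$. Therefore

$$\Lambda_S:=\frac{dP_S}{dP_0}=(1+ku)^{-d/2}\exp\Big(\frac\beta2\|g_S\|^2\Big),$$

and $\log\Lambda_S$ is convex in $g$.

Fix $A\subset[N]$ of size $N'=\lceil N/2\rceil$. Let $\pi$ be uniform on its $k$-subsets, and let $Z_A=\sum_S\pi(S)\Lambda_S$. We first bound $\mathbb E_Q\log Z_A$ from below for an arbitrary law $Q$ of $g$. This will later allow $A$ to depend on the data.

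**An auxiliary model.** For any set $S$, let $\tilde P_S$ be the law with covariance $\tilde\Sigma=(1-u)\mathrm{Id}+u\mathbf 1\mathbf 1^T$ on $S$, and let $\tilde\Lambda_S=d\tilde P_S/dP_0$. Under this law each $g_a$ is standard Gaussian. Set

$$\tilde Z=\sum_S\pi(S)\tilde\Lambda_S,\qquad\rho_g(S)=\frac{\pi(S)\tilde\Lambda_S(g)}{\tilde Z(g)} .$$

Let $\nu$ be the law of $(S,S',g)$ proportional to $\pi(S)\pi(S')\tilde\Lambda_S\tilde\Lambda_{S'}\,dP_0$. Under $\nu$, the vector $g$ has density $\tilde Z^2/\mathbb E_0\tilde Z^2$. Given $g$, the sets $S$ and $S'$ are independent with law $\rho_g$. Note that $\mathbb E_0\tilde Z^2\ge1$.

Let $O=S\cap S'$ and $j=|O|$. Integrating $\tilde\Lambda_S$ over the vectors outside $O$ gives $\tilde\Lambda_O$. For $j\ge1$ and $b=(j-1)u$, it follows that

$$\mathbb E_0\tilde\Lambda_S\tilde\Lambda_{S'}=\mathbb E_0\tilde\Lambda_O^2=\big[(1-b^2)(1-u^2)^{j-1}\big]^{-d/2}\le e^{\lambda^2j(j-1)} . \tag{5}$$

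For $j=0$ the expectation is $1$.

The factorization $\tilde\Lambda_S\tilde\Lambda_{S'}=\tilde\Lambda_O^2\,(\tilde\Lambda_S/\tilde\Lambda_O)(\tilde\Lambda_{S'}/\tilde\Lambda_O)$ shows that $\nu(\cdot\mid S,S')$ is the following centered Gaussian law.

- On $O$, each coordinate has variance $\frac{1+b}{1-b}$ along $\mathbf 1_O$, and variance $\frac{1-u}{1+u}$ on the $j-1$ orthogonal contrasts. Under $\tilde P_S$ these variances are $1+b$ and $1-u$.
- Given the vectors in $O$, those in $S\setminus O$ and those in $S'\setminus O$ are independent. Their conditional laws are the same as under $\tilde P_S$ and $\tilde P_{S'}$. In particular, each has conditional mean $\frac u{1+b}g_O$.

**First estimate.** We claim that

$$\mathbb E_\nu\log(\Lambda_S/\tilde\Lambda_S)\ge-k\lambda^2 . \tag{6}$$

Under $\tilde P_S$, the expectation equals $-\mathrm{KL}(\tilde P_S\|P_S)$. The $k$ eigenvalues of $\Sigma^{-1}\tilde\Sigma$ lie in $[1-u,1]$, so this divergence is at most $dku^2/2=k\lambda^2/2$.

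In each coordinate, $\log(\Lambda_S/\tilde\Lambda_S)$ is a constant plus the quadratic form $\frac12(\tilde\Sigma^{-1}-\Sigma^{-1})$. This form is nonnegative, and it equals $\frac u{2(1-u)}\mathrm{Id}$ on $\mathbf 1_S^\perp$. Now pass from $\tilde P_S$ to $\nu(\cdot\mid S,S')$. If $j=0$, the law on $S$ is unchanged. Otherwise, the larger variance of $g_O$ can only increase the expectation. The smaller variance of the contrasts decreases it by

$$d(j-1)\cdot\frac u{2(1-u)}\cdot\frac{u(1-u)}{1+u}\le\frac{k\lambda^2}2 .$$

This proves (6).

**Second estimate.** Let $G(g)=\sum_S\rho_g(S)\nabla\log\Lambda_S(g)$ and $\Gamma=\mathbb E_\nu\|G\|^2$. We claim that

$$N\Gamma\le216\,k^2(1+\lambda^2). \tag{7}$$

The gradient of $\log\Lambda_S$ in $g_a$ is $\beta g_S\mathbb 1_{a\in S}$. Hence $\Gamma=\beta^2\,\mathbb E_\nu[\,j\langle g_S,g_{S'}\rangle]$. For $j\ge1$, the description of $\nu$ and $ku\le1/4$ give

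$$\mathbb E_\nu[\langle g_S,g_{S'}\rangle\mid S,S']=\Big(1+\frac{(k-j)u}{1+b}\Big)^2\,\frac{1+b}{1-b}\,dj\le3dj.$$

So $\Gamma\le3\lambda^2\,\mathbb E_\nu j^2$.

Put $q=k/N'$, $h=(k-1)\lambda^2$ and $y=kqe^h$. Under $\pi\otimes\pi$, the overlap equals $i$ with probability at most $(kq)^i/i!$. By (5), we get $\nu(j=1)\le kq$ and $\nu(j=i)\le y^i/i!$.

If $y\le1$, the values $i\ge2$ contribute at most $2ey^2$ to $\mathbb E_\nu j^2$. If $y>1$, then $y^i/i!\le2^{-i}$ for $i>2ey$, so $\mathbb E_\nu j^2\le(2ey)^2+6\le36y^2$. As $j\le k$, in all cases

$$\mathbb E_\nu j^2\le kq+36y^2\,\mathbb 1_{k\ge2}.$$

Since $Nq\le2k$, this yields

$$N\Gamma\le6k^2\lambda^2+216k^2\,(k\lambda^2qe^{2h})\,\mathbb 1_{k\ge2}.$$

For $k\ge2$ we have $k\lambda^2\le2h\le2e^h$, and the assumption on $N$ gives $q\le e^{-3h}/2$. The factor in parentheses is therefore at most $1$, which proves (7).

**Transportation.** For any $g$ and $g'$,

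$$Z_A(g)=\tilde Z(g')\sum_S\rho_{g'}(S)\frac{\Lambda_S(g)}{\tilde\Lambda_S(g')}.$$

Jensen's inequality and the convexity of $\log\Lambda_S$ give

$$\log Z_A(g)\ge\log\tilde Z(g')+\sum_S\rho_{g'}(S)\log\frac{\Lambda_S(g')}{\tilde\Lambda_S(g')}+\langle G(g'),g-g'\rangle . \tag{8}$$

Let $s$ be the divergence from $P_0$ of the $g$-marginal of $\nu$. It is finite, since this marginal is a finite mixture of nondegenerate Gaussian laws. Also,

$$\mathbb E_\nu\log\tilde Z=\tfrac12\big(s+\log\mathbb E_0\tilde Z^2\big)\ge s/2.$$

By (A3), we can couple $g\sim Q$ with $g'$ drawn from this marginal so that

$$\big(\mathbb E\|g-g'\|^2\big)^{1/2}\le\sqrt{2\,\mathrm{KL}(Q\|P_0)}+\sqrt{2s}.$$

Take expectations in (8). Use (6), the Cauchy–Schwarz inequality and $s/2-\sqrt{2\Gamma s}\ge-\Gamma$. We obtain

$$\mathbb E_Q\log Z_A\ge-k\lambda^2-\Gamma-\sqrt{2\Gamma\,\mathrm{KL}(Q\|P_0)} . \tag{9}$$

By symmetry, $\Gamma$ does not depend on $A$.

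**A data-dependent set.** Let $\hat A$ consist of the first $N'$ indices outside $H$. For each $A$ with $P_0(F,\hat A=A)>0$, apply (9) to the law $Q$ of $g$ given $F\cap\{\hat A=A\}$. Its divergence from $P_0$ is at most $-\log P_0(F,\hat A=A)$.

The set $\hat A$ takes at most $2^N$ values. The average of these divergences given $F$ is thus at most $(N+1)\log2\le N$. Concavity of the square root, (7) and $N\ge4k$ give

$$\mathbb E_0[\log Z_{\hat A}\mid F]\ge-k\lambda^2-\Gamma-\sqrt{2N\Gamma}\ge-76k(1+\lambda^2).$$

Finally, keep only the sets $S\subset\hat A$ and apply Jensen's inequality. The quantity in the lemma is at least

$$\frac{\binom{N'}k}{\binom Nk}\,\mathbb E_0[\mathbb 1_FZ_{\hat A}]\ \ge\ 4^{-k}\cdot\frac12\cdot e^{-76k(1+\lambda^2)}\ \ge\ e^{-80k(1+\lambda^2)} .\qquad\blacksquare$$

## 4 An algorithm with the optimal tail

### 4.1 Algorithm and main result

Let $\kappa$ be a large universal constant, and set

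$$I=\Big\lceil\frac\kappa{\Delta^2}\big(L+\sqrt{dKL/n}\big)\Big\rceil,\qquad J=\Big\lceil\frac\kappa{\Delta^2}\big(L+\sqrt{dnL/K}\big)\Big\rceil .$$

Then $I\le J\le nI$, $\ \sqrt{IJ}\ge\kappa(L+\sqrt{dL})/\Delta^2$ and $nI+KJ\lesssim T_0$.

A *batch* $x$ consists of $t_x$ fresh samples of one arm. Its empirical mean is $Y_x=\mu_x+\varepsilon_x$, where $\mu_x$ is the mean of the arm. Put $D(x,x)=0$ and, for $x\ne y$,

$$D(x,y)=\|Y_x-Y_y\|^2-d/t_x-d/t_y .$$

The algorithm maintains a set $R$ of representatives. Each receives a *reference batch* of size $J$ when it enters $R$. An arm is *represented* if $R$ meets its cluster. The *anchor* $r_x$ of a batch $x$ is the current reference batch that minimizes $D(x,\cdot)$.

A set $S$ of non-reference batches of equal size is *flagged* if $W(S)>\Delta^2/2$, where

$$W(S)=\frac1{|S|^2}\sum_{x,y\in S}\Big[D(x,r_x)+D(y,r_x)-D(x,y)-\tfrac14D(r_x,r_y)\Big].$$

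Anchors and flags are recomputed whenever $R$ changes. The statistic is designed to pool the arms of an unrepresented cluster even when they have different anchors.

For an integer $1\le\ell\le2L$ and a large universal constant $C$, define

$$k=\ell\wedge m,\qquad t_0=I+\Big\lceil\frac{\kappa\sqrt{d\ell/k}}{\Delta^2}\Big\rceil,\qquad t_1=I+\Big\lceil\frac{\kappa\sqrt{d\psi(\ell)}}{k\Delta^2}\Big\rceil,$$

$$B(\ell)=C\Big(T_0+\frac n{m\Delta^2}\sqrt{d\psi(\ell)}\Big).$$

**Algorithm 1: Scan$(V)$.** For each arm $a\in V$ in turn, draw batches of sizes $t_0,2t_0,4t_0,\dots$ until one of the following happens.

1. The last batch $x$ is such that $\{x\}$ is not flagged. Reject $a$.
2. The last batch is flagged and has size at least $J$. Add $a$ to $R$.

**Algorithm 2: Attempt$(\ell)$.** Abort rather than exceed $B(\ell)$ pulls.

1. Set $R=\{1\}$. Draw a uniform set $U$ of $n\wedge\lceil16\ell n/m\rceil$ arms.
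2. If $\ell\le4\log n$, run Scan$(U)$.
3. If $\ell>4\log n$, draw one batch of size $t_1$ from each arm of $U$. Then repeat $K-1$ times: search for $k$ of these batches whose subsets of size $\lceil k/2\rceil$ are all flagged, and if they exist, run Scan on their arms.
4. If $|R|\ne K$, abort. Otherwise draw a batch of size $I$ from every arm, and group the arms by anchor.

**Algorithm 3: Pooled ACB.**

1. Let $\ell_*=\lceil\log(10K/\delta)\rceil$, which is at most $2L$.
2. For each integer $i$, keep the largest $\ell\le\ell_*$ with $B(\ell)\in[2^i,2^{i+1})$, if there is one.
3. Run Attempt at the kept values, in increasing order, and return the first partition produced. If all attempts abort, return any partition.

**Theorem 2.** *Pooled ACB is $\delta$-PAC. In every environment of $\mathcal E$, and for a universal constant $C'$:*

1. *$T\le C'(T_0+T_1(\delta))$ almost surely;*
2. *$\mathbb P\big(T>C'(T_0+T_1(\eta))\big)\le\eta$ for every $\eta\in[\delta,1/8]$;*
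3. *$\mathbb E\,T\le C'(T_0+T_1(1/8))$.*

Theorems 1 and 2 settle the fixed-budget problem.

**Corollary 1.** *The smallest deterministic budget of a $\delta$-PAC algorithm on $\mathcal E$ is of order $T_0+T_1(\delta)$. So is the smallest budget that can be guaranteed with probability $1-\delta$.*

### 4.2 Proof of Theorem 2

We first analyze one attempt without its cap. The three lemmas are proved in Section 4.4.

**First step: the flags are reliable**

Draw in advance every batch that the attempt could use. For each arm, this means a reference batch, a batch for step 3, a batch for step 4, and a batch for each stage of each call to Scan. There are at most $n^3$ batches, and their sizes are deterministic and at least $I$. Set

$$e(x,y)=\langle\varepsilon_x,\varepsilon_y\rangle-\frac d{t_x}\mathbb 1_{x=y},\qquad\bar e(S)=\frac1{|S|^2}\sum_{x,y\in S}e(x,y).$$

Call $S$ *quiet* if $|\bar e(S)|\le\Delta^2/6$. If its batches have size $t$, then $\bar e(S)$ has the law of $(\chi^2_d-d)/(t|S|)$. By (A1), for every $z>0$,

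$$t|S|\ge12(z+\sqrt{dz})/\Delta^2\quad\Longrightarrow\quad\mathbb P(S\text{ is not quiet})\le2e^{-z}. \tag{10}$$

**Lemma 2.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-3L}$ on which every batch of size at least $J$ is quiet and the following hold for every nonempty $R$.*

1. *A batch of a represented arm has its anchor in its own cluster.*
2. *A quiet set of batches of represented arms is not flagged.*
3. *A quiet set of batches from a single unrepresented cluster is flagged.*

On $\Omega$, only unrepresented arms are added to $R$, and any returned partition is correct. An attempt therefore returns a wrong partition with probability at most $e^{-3L}$.

**Second step: an attempt rarely aborts**

**Lemma 3.** *Let $V'\subset V$ be determined before a call Scan$(V)$, with $|V|\ge k$ and $|V'|\ge k/2$. Each of the following events has probability at most $e^{-\ell}$.*

1. *$\Omega$ holds and the rejected arms use more than $6|V|t_0$ pulls.*
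2. *$\Omega$ holds and no arm of $V'$ is represented after the call.*

**Lemma 4.** *For $C$ large enough, Attempt$(\ell)$ aborts with probability at most $5Ke^{-\ell}$.*

**Third step: doubling**

There are at most $2L$ attempts, and the largest kept value is $\ell_*$. The error probability is thus at most $2Le^{-3L}+5Ke^{-\ell_*}\le\delta$.

Fix $\ell\le\ell_*$. Some kept value $\ell'\ge\ell$ has $B(\ell')$ in the same dyadic interval as $B(\ell)$. The attempts up to $\ell'$ use at most $4B(\ell)$ pulls in total. Hence

$$T\le4B(\ell_*)\qquad\text{and}\qquad\mathbb P(T>4B(\ell))\le5Ke^{-\ell}.$$

The function $\psi$ is increasing, and $\psi(s\ell)\le s^2\psi(\ell)$ for $s\ge1$. Claim 1 follows from $\ell_*\le3\log(K/\delta)$. Claim 2 follows by taking $\ell=\lceil\log(5K/\eta)\rceil\le2\log(K/\eta)$. For claim 3, let $\ell_0=\lceil\log(5K)\rceil$. Summing the tail bound gives

$$\mathbb E\,T\le4B(\ell_0)\Big(1+\sum_{i\ge0}(i+2)e^{-i}\Big)\lesssim T_0+T_1(1/8).\qquad\blacksquare$$

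### 4.3 Comments on Theorems 1 and 2

**Four regimes.** With $\ell=\log(K/\eta)$, the term $T_1(\eta)$ is of order $\frac{\sigma^2}{\Delta^2}\frac nm\sqrt d$ times the following factor.

| Range | Factor |
|---|---|
| $\ell\le m\wedge\log n$ | $\ell$ |
| $m\le\ell\le\log n$ | $\sqrt{m\ell}$ |
| $\log n\le\ell\le m$ | $\sqrt{\ell\log n}$ |
| $\ell\ge m\vee\log n$ | $\sqrt{\ell+m\log n}$ |

For $K=2$ and $m\ge\log n$, the optimal search cost has an exponential tail down to probability about $1/n$. Its tail is then Gaussian down to probability about $e^{-m}$.

**An example.** Take $K=2$, $\Delta=\sigma$, $m\asymp n^{1/3}$, $\log(1/\delta)=n^{1/6}$ and $d\ge n^{7/6}$.

| Quantity | Order |
|---|---|
| $T_0$, the budget hoped for in [Thu] | $n^{7/12}\sqrt d$ |
| Optimal expected budget | $n^{8/12}\sqrt d$ |
| Optimal deterministic budget | $n^{9/12}\sqrt{d\log n}$ |
| The earlier bound (1) | $n^{10/12}\sqrt d$ |

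The lower bound in the second row is Theorem 1 with $\eta=1/8$, combined with Markov's inequality.

**When is the earlier bound sharp?** Let $K=2$ and $n\ge400m$. Suppose that $\ell=\log(2/\delta)\le m\wedge\log(n/m)$ and $d\ge200\ell^2$. Proposition 1 then shows that Theorem 5 of [Thu] is optimal up to its iterated logarithms, even for finding representatives alone.

**Computation.** If $\delta\ge1/n$, then $\ell_*\le4\log n$. Step 3 of Attempt is never used, and the running time is polynomial in $n$, $d$ and the budget. For smaller $\delta$, that step may examine $n^{O(k)}$ sets.

### 4.4 Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2**

Let $\alpha=1/100$. Let $\Omega$ be the event that:

- $|\langle\varepsilon_x,\mu(i)-\mu(j)\rangle|\le\frac\alpha4\|\mu(i)-\mu(j)\|^2$ for every batch $x$ and all $i,j$;
- $|e(x,r)|\le\alpha\Delta^2$ for every batch $x$ and every reference batch $r$;
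- every batch of size at least $J$ is quiet.

There are at most $2n^5$ conditions. Recall that $I\ge\kappa L/\Delta^2$ and $J\ge\sqrt{IJ}\ge\kappa(L+\sqrt{dL})/\Delta^2$. For $\kappa$ large, the Gaussian tail bound and (A1) show that each condition fails with probability at most $4e^{-10L}$. Hence $\mathbb P(\Omega^c)\le e^{-3L}$.

On $\Omega$, expanding the square gives, for all batches $x,y$,

$$D(x,y)=f(x,y)+e(x,x)+e(y,y)-2e(x,y),$$

where $f(x,y)$ lies between $(1-\alpha)\|\mu_x-\mu_y\|^2$ and $(1+\alpha)\|\mu_x-\mu_y\|^2$.

For a reference batch $r$, the quantity $D(x,r)-e(x,x)$ is at most $3\alpha\Delta^2$ if $\mu_r=\mu_x$. Otherwise it is at least $(1-4\alpha)\Delta^2$. This proves claim 1.

The same expansion shows that $W(S)$ is within $7\alpha\Delta^2$ of $2\bar e(S)+\Phi$, where $\Phi$ is the average over $x,y\in S$ of

$$f(x,r_x)+f(y,r_x)-f(x,y)-\tfrac14f(r_x,r_y).$$

Suppose all the arms are represented. By claim 1, each term is at most $\big(2\alpha-\frac{1-\alpha}4\big)\|\mu_x-\mu_y\|^2\le0$. For a quiet set, $W(S)\le(1/3+7\alpha)\Delta^2<\Delta^2/2$.

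Suppose instead that all the arms share an unrepresented center $\mu$. Put $p_x=\|\mu-\mu_{r_x}\|^2\ge\Delta^2$. Each term is at least $2(1-\alpha)p_x-\frac{1+\alpha}2(p_x+p_y)$. Averaging gives $\Phi\ge(1-3\alpha)\Delta^2$. For a quiet set, $W(S)\ge(2/3-10\alpha)\Delta^2>\Delta^2/2$. ■

**Proof of Lemma 3**

Let $v=\ell/k\in[1,2L]$. The batches of this call are independent of one another and of the past. At stage $s\ge0$, the batch size is $2^st_0\ge2^s\kappa(L+\sqrt{dv})/\Delta^2$. By (10) with $z=5v2^s$, that batch fails to be quiet with probability at most $e^{-4v2^s}$.

Set $\tau_a=0$ if all the batches of arm $a$ in this call are quiet. Otherwise let $\tau_a$ be one plus its last stage that is not quiet. These variables are independent, and

$$\mathbb P(\tau_a>0)\le e^{-2v},\qquad\mathbb E\,e^{v2^{\tau_a}}\le e^v+\sum_{s\ge1}e^{-v2^s}\le e^{2v}.$$

Work on $\Omega$, and suppose that $a$ is rejected at stage $s$. If $a$ is unrepresented, its batch at stage $s$ is not quiet. If $a$ is represented and $s\ge1$, its batch at stage $s-1$ is not quiet. In all cases $s\le\tau_a$, so $a$ uses at most $2^{\tau_a+1}t_0$ pulls. Markov's inequality gives

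$$\mathbb P\Big(\sum_{a\in V}2^{\tau_a}>3|V|\Big)\le e^{-v|V|}\le e^{-\ell},$$

which proves claim 1.

On $\Omega$, an arm with $\tau_a=0$ is either already represented at its turn or is added to $R$. The probability that $V'$ contains no such arm is at most $e^{-2v|V'|}\le e^{-\ell}$. ■

**Proof of Lemma 4**

We have $k\le|U|\le n\wedge(17kn/m)$. Except with probability $Ke^{-\ell}$, the set $U$ contains at least $k$ arms of each cluster. This is immediate if $U=[n]$, and it follows from (A4) otherwise. We work on this event and on $\Omega$.

Since $t_0\le2J$, an accepted arm uses at most $5J$ pulls, including its reference batch. The representatives and the final classification thus cost at most $5KJ+nI\lesssim T_0$.

*First case: $\ell\le4\log n$.* Apply Lemma 3 with $V'$ equal to the intersection of $U$ with each cluster in turn. Except with probability $(K+1)e^{-\ell}$, all clusters end up represented, and the rejected arms cost at most

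$$6|U|t_0\lesssim T_0+\frac n{m\Delta^2}\sqrt{dk\ell}.$$

In this case $k\ell\le4\psi(\ell)$.

*Second case: $\ell>4\log n$.* Now $\psi(\ell)=\ell+k\log n\le3kL$. The batches of size $t_1$ cost

$$|U|t_1\lesssim T_0+\frac n{m\Delta^2}\sqrt{d\psi(\ell)}.$$

Apply (10) with $z=2\psi(\ell)$. All their subsets of size $\lceil k/2\rceil$ are quiet, except with probability $2n^ke^{-2\psi(\ell)}\le e^{-\ell}$. Assume that they are.

While some cluster is unrepresented, the search succeeds, because $k$ arms of that cluster qualify by Lemma 2. Conversely, a qualifying set has fewer than $\lceil k/2\rceil$ represented arms, so it has at least $k/2$ unrepresented ones.

Apply Lemma 3 to each call, with $V'$ the set of these unrepresented arms. Except with probability $2Ke^{-\ell}$, every call adds a representative, so $|R|$ reaches $K$, and the rejected arms cost at most

$$6Kkt_0\lesssim nI+K\sqrt{dk\ell}/\Delta^2\lesssim T_0 .$$

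Here we used $Kk\le n$ and $\ell\le2L$.

In both cases, for $C$ large, the attempt returns a partition within $B(\ell)$ pulls, except with probability $e^{-3L}+4Ke^{-\ell}\le5Ke^{-\ell}$. ■

## 5 Conclusion

In the Gaussian model with known parameters, the optimal quantiles of the budget and the optimal deterministic budget are now determined up to constants. The dependence on the smallest cluster cannot be removed. Testing arms one at a time is optimal for $\delta\ge1/n$, and pooling arms gives the optimal rate at higher confidence.

Two questions remain open. The first is whether a polynomial-time algorithm can attain the optimal deterministic budget for very small $\delta$. The second is how the tail changes when $m$ and $\Delta$ are unknown.

## A Appendix

### A.1 Concentration and transportation inequalities

Let $Z,Z'$ be independent standard Gaussian vectors of $\mathbb R^d$, and let $z>0$.

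**(A1)** By [LM00, Lemma 1], $\mathbb P\big(\big|\|Z\|^2-d\big|>2(z+\sqrt{dz})\big)\le2e^{-z}$. By polarization, $\mathbb P\big(|\langle Z,Z'\rangle|>2(z+\sqrt{dz})\big)\le4e^{-z}$.

**(A2)** The same lemma gives $\mathbb P(\|Z\|^2\le d-2\sqrt{dz})\le e^{-z}$. In particular, $\mathbb P(\|Z\|^2\le d/4)\le e^{-d/8}$.

**(A3)** If $P_0$ is a standard Gaussian measure, every law $Q$ satisfies $W_2(Q,P_0)^2\le2\,\mathrm{KL}(Q\|P_0)$, where $W_2$ is the quadratic Wasserstein distance [Tal96].

**(A4)** A hypergeometric variable $X$ satisfies $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. This is Chernoff's bound combined with [Hoe63, Theorem 4].

### A.2 Benchmark: the term $T_0$

This lower bound is due to [TCGV24], where it is stated for expected budgets over a sub-Gaussian class. For completeness, we prove $T^*\gtrsim T_0$ under the assumptions of Theorem 1, following their idea of opposite random centers.

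Draw a uniform labelled partition $\mathcal G$ whose cluster sizes are as equal as possible. They are at least $s=\lfloor n/K\rfloor\ge2\vee m$. Form $\lfloor K/2\rfloor\ge K/3$ pairs of clusters, and note that $\lfloor K/2\rfloor s\ge n/6$. Pair $p$ has centers $o_p\pm\xi_p$. The points $o_p$, and the center of an unpaired cluster, are fixed and far apart. We use two priors.

- (i) Each $\xi_p$ is a fixed vector of norm $\Delta/2$.
- (ii) If $d\ge32L$, the $\xi_p$ are independent with law $\mathcal N(0,\Delta^2I_d/d)$.

By (A2), if the fixed points are far enough apart, the environment lies outside $\mathcal E$ with probability at most $\delta/n^2$.

Choose a uniform pair $p$, and uniform arms $a$ and $b$ in its two clusters. Exchanging $a$ and $b$ gives a different partition $\mathcal G'$. Put $t_2=\lfloor96T^*/n\rfloor$ and $t_3=\lfloor48T^*/K\rfloor$. Let $E$ be the event that the algorithm returns $\mathcal G$ within $T^*$ pulls, with at most $t_2$ pulls on $\{a,b\}$ and at most $t_3$ pulls on pair $p$.

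Under $\mathcal G$, Markov's inequality gives

$$\mathbb P(E)\ge1-\delta-\eta-\tfrac2{16}-\delta/n^2\ge\tfrac12 .$$

Given $\mathcal G'$, the partition $\mathcal G$ is obtained by the same random exchange, and at most two exchanges give the same unlabelled partition. Each value therefore has probability at most $2/(\lfloor K/2\rfloor s^2)\le6/n$. Under $\mathcal G'$, this gives

$$\mathbb P'(E)\le\delta(1\wedge6/n)+\delta/n^2 .$$

The binary divergence between these two probabilities is at least $\frac12\log\frac1{4\mathbb P'(E)}\gtrsim L$.

Fix $(\mathcal G,p,a,b)$. Within pair $p$, the event $E$ depends only on $t_2$ samples from each of $a$ and $b$, and on $t_3$ samples from the rest of each of the two clusters. Everything else is independent of these samples and has the same law in both cases. By data processing, the divergence between the two laws of these samples is $\gtrsim L$.

Under (i), this divergence is $t_2\Delta^2$. Hence $t_2\ge1$ and $T^*\gtrsim n+nL/\Delta^2$.

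Under (ii), put $\epsilon=\Delta^2/d$ and $M=2t_2+2t_3$. In each coordinate, the two laws have the same mean and covariances $\mathrm{Id}+\epsilon ww^T$ and $\mathrm{Id}+\epsilon w'w'^T$. Here $w,w'\in\{\pm1\}^M$ and $\langle w,w'\rangle=2t_3-2t_2$. The divergence is

$$\frac d2\cdot\frac{\epsilon^2(M^2-\langle w,w'\rangle^2)}{1+\epsilon M}\le\frac{8t_2t_3\Delta^4}d .$$

Hence $T^*\gtrsim\sqrt{dKnL}/\Delta^2$. If $d<32L$, this last bound already follows from (i). ■
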